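# When Analogy Makes Logic Program Synthesis Tractable: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which source programs make analogical synthesis possible in polynomial time. The source is any unambiguous logic program. A target is obtained by splitting the symbols of the source into arbitrarily many copies, and only its goal predicate is observed. To every explanation given by the source we attach a graph. If these graphs have bounded treewidth, then all unambiguous targets can be identified in polynomial time from membership and equivalence queries. If they do not, then no polynomial-time algorithm can even predict these targets, provided that local pseudorandom generators exist. The criterion concerns how the source explains its examples: two standard programs for list reversal fall on opposite sides of it.

## 1 Introduction

This paper studies the computational value of a source program in Analogical Logic Program Synthesis (ALPS). Sadohara and Haraguchi [21] proposed that a target is similar to a source when an abstraction mapping carries the explanations of the target to those of the source. They gave an algorithm that finds a similar program in the limit, and later studied the refutation of unsuitable similarities [22]. They also observed that the expected gain from analogy had never been proved, and expressed the belief that their theory would lead to such a result. We show exactly when the explanation structure of a source makes synthesis efficient, for the targets described below.

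Consider two programs for reversing a list. The first, *reverse*, is an example from [21].

```
rev([],[]) ←
rev([A|X],Y) ← rev(X,Z), append(Z,[A],Y)
append([],Y,Y) ←
append([A|X],Y,[A|Z]) ← append(X,Y,Z)
```

The second, *acc-reverse*, uses an accumulator.

```
rev(X,Y) ← r(X,[],Y)
r([],Y,Y) ←
r([A|X],Z,Y) ← r(X,[A|Z],Y)
```

They define the same relation. Nevertheless, synthesis by analogy with the second takes polynomial time, while synthesis by analogy with the first is cryptographically hard.

Informally, our problem is the following.

**Given**
- a source program $P$, and the correspondence between the function symbols of the target and those of $P$,
- an oracle for the goal predicate of an unknown program $Q$, each of whose clauses becomes a clause of $P$ when its symbols are renamed.

**Find** a polynomial-time procedure for the goal predicate of $Q$.

The renaming may be many-to-one. Thus $Q$ may have any number of clauses and of auxiliary predicates that the oracle never mentions. Function symbols, local variables and nonlinear recursion are all allowed. Our main result, Theorem 5, classifies every source that explains each example in at most one way.

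Earlier positive results on learning recursive programs restrict the clauses. Cohen [6] treats one or two determinate clauses and shows that several extensions are hard. Arimura [4] and Arias and Khardon [3] use entailment queries, in which all predicates are available. Sakakibara [23] invents nonterminals, but his oracle works with the shapes of derivation trees. When a fixed unambiguous context-free grammar supplies those shapes, tractability follows from the learning of multiplicity automata [5, 12, 17]. Labai and Makowsky [14] learn certain homomorphism-counting functions when the graphs themselves can be queried. On the negative side, the results of [2, 8] concern particular classes such as automata. We know of no earlier classification of source programs by learnability with queries.

The form of our theorem is modelled on Grohe's dichotomy for homomorphism problems [11]. Treating a computation as a definable graph of bounded treewidth follows Madhusudan and Parlato [16]. A new difficulty here is that the learner sees only part of the graph. The key step, Lemma 7, shows that an unambiguous program cannot conceal a large piece of an explanation behind a small separator. This yields both the parser needed for the upper bound and the connections to the example needed for the lower bound.

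We first define explanation graphs and state the classification. We then study unambiguous sources, and present the algorithm and the lower bounds. All proofs are in the Appendix.

## 2 Preliminaries

A program is a finite set of definite clauses, and bodies are sequences of atoms. As in [21], ground terms may contain *special constants*, which occur in no program. Every program has a designated *goal predicate*: $p$ for the source $P$, and $q$ for the target $Q$. An *example* is a ground atom $A$ with the goal predicate, and $|A|$ is its number of symbol occurrences. $L(Q)$ is the set of examples in the least Herbrand model of $Q$.

We write $\|Q\|$ for the number of clauses of $Q$ plus the number of symbols in its vocabulary, and $[n]$ for $\{1,\dots,n\}$. The source is fixed, so constants and polynomials may depend on it.

**Learning.** A *hypothesis* describes a set of examples, in any representation that can be evaluated in polynomial time. An *equivalence query* submits a hypothesis and receives either "yes" or an example on which it differs from $L(Q)$. A *membership query* asks whether an example is in $L(Q)$. The example in such a query may be written with shared subterms.

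A class of targets is *identifiable* if an algorithm using equivalence queries always reaches "yes", and its running time at every moment is polynomial in $\|Q\|$ and the size of the largest counterexample so far.

The class is *predictable* if a randomized algorithm does the following. It receives bounds $m\ge\|Q\|$ and $n$, and classified examples drawn from an arbitrary distribution on examples of size at most $n$. In time polynomial in $m$ and $n$, it outputs with probability at least $2/3$ a hypothesis of error at most $1/4$.

We always say whether membership queries are allowed. In either case, identifiable classes are predictable [1].

**Structures.** The graph of a finite relational structure joins two elements when they occur in a common tuple. The treewidth of the structure is that of its graph. In a *$k$-structure*, some elements carry names from $[k]$, with at most one name per element and one element per name. The operation $\oplus$ takes a disjoint union and identifies equally named elements. The operation $\mathrm{fg}_i$ removes the name $i$.

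A *$k$-expression* is built with these operations from constants $R(i_1,\dots,i_r)$, each denoting a single tuple of named elements. We use three standard facts. MSO stands for monadic second-order logic.

- **(F1)** [7] A nonempty structure of treewidth less than $k$, with $m$ tuples that cover its elements, is the value of a $k$-expression of size $O(km)$.
- **(F2)** [7] For every MSO sentence and every $k$, the $k$-structures fall into finitely many *types* with the following properties. The type determines the names in use and the truth of the sentence. The types of $E\oplus E'$ and $\mathrm{fg}_i(E)$ are determined by those of $E$ and $E'$.
- **(F3)** [20] For every $L$, each graph of sufficiently large treewidth has the $L\times L$ grid as a minor.

**Generators.** A family of distributions on strings, indexed by $N$, is *pseudorandom* if circuits of size polynomial in $N$ distinguish it from the uniform distribution only with negligible advantage. Our lower bounds use the following standard assumption; see, for example, [13, 15].

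**Assumption LG.** There are $\varepsilon>0$ and maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\varepsilon}\rceil}$ such that each output bit depends on a bounded number of input bits, and the image of a uniform input is pseudorandom.

## 3 Refinements and Explanation Graphs

We begin with the class of targets.

**Definition 1.** Let $\phi$ map the function and predicate symbols of $Q$ to symbols of $P$ of the same kind and arity, with $\phi(q)=p$. Extend $\phi$ to clauses, fixing variables and special constants. $Q$ is a *refinement* of $P$ w.r.t. $\phi$ if $\phi(C)\in P$ for every $C\in Q$.

Every refinement is similar to $P$, by Theorem 14 of [21]. The learner is given $q$, the set $\Sigma$ of function symbols of $Q$, and the restriction of $\phi$ to $\Sigma$. It is told nothing about the other predicates.

*Example 1.* The program *parity* of [21], which defines `even` and `odd` by mutual recursion, refines

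$$\textit{natural-number}=\{\mathtt{nn(0)}\leftarrow,\quad \mathtt{nn(s(X))}\leftarrow\mathtt{nn(X)}\}.$$

So does every finite automaton with one initial state, if letters are unary function symbols and states are predicates. With the same representation of strings, concatenation refines the usual program *plus* for addition.

To describe an explanation, we record which parts of its clauses are unified.

**Definition 2.** A *place* of a clause is an occurrence of an atom, an occurrence of a non-variable term, or a variable. All occurrences of one variable form a single place. A non-variable place has a symbol and a sequence of argument places.

A *skeleton* is a finite ordered tree whose nodes, called *steps*, are labelled by clauses. Each step has one child for each body atom, and the head of the root step has the goal predicate. Different steps have disjoint sets of places. Let $\sim$ be the least equivalence relation on places such that

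1. each body atom is related to the head of the corresponding child, and
2. if two places with the same symbol are related, so are their $i$-th arguments, for every $i$.

The classes of $\sim$ are called *cells*. The skeleton is a *derivation* if no cell contains two different symbols and the argument relation between cells is acyclic.

This is the usual description of unification [19]. In a derivation, a cell is *free* if it contains only variables. Every other cell has a symbol and argument cells. The *root cell* consists of the head of the root step. A cell is *visible* if it can be reached from the root cell by following arguments; this includes the root cell itself.

A derivation *derives* $A$ if there is a map $\eta$ from its visible cells to ground terms and atoms that sends the root cell to $A$ and satisfies

$$\eta(c)=f(\eta(c_1),\dots,\eta(c_r))$$

whenever $c$ is visible with symbol $f$ and arguments $c_1,\dots,c_r$. An example is in the least Herbrand model exactly when it is derived. A program is *$a$-ambiguous* if each example has at most $a$ derivations, and *unambiguous* if it is 1-ambiguous.

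Let $Q$ refine $P$, and let $T$ be a derivation of $P$. A *colouring* of $T$ assigns to each non-free cell a $\phi$-preimage of its symbol. It must give the root cell the colour $q$ and turn the clause at every step into a clause of $Q$.

**Lemma 3.** *The derivations of $Q$ are exactly the coloured derivations of $P$. Colouring does not change the cells.*

**Definition 4.** The *explanation graph* $G(T)$ has the cells of $T$ as vertices. Two cells are adjacent if some step has a place in each. The *width* of $P$ is the supremum of the treewidths of $G(T)$ over all derivations $T$ of $P$.

*Example 2.* Suppose that no cell contains two non-variable term places. Then rule 2 has an effect only on a body atom and the corresponding head. The steps meeting a given cell therefore form a subtree of $T$, so $T$ itself gives a tree decomposition with bounded bags. Thus *natural-number*, *plus* and *acc-reverse* have finite width.

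The program *reverse* has one derivation for each list length $n$. Let $z_{i,j}$, for $1\le j\le i\le n$, be the $j$-th list cell of the intermediate result of length $i$. These cells are distinct, since `append` builds a new copy of its first argument. For $j\le i<n$, the step that copies $z_{i,j}$ contains $z_{i,j}$, $z_{i+1,j}$ and $z_{i+1,j+1}$. Hence $G(T)$ contains a triangular part of the $n\times n$ grid, and *reverse* has infinite width. All four programs are unambiguous.

We can now state the main result.

**Theorem 5.** *Let $P$ be an unambiguous program.*

1. *If $P$ has finite width $w$, then for every fixed $a$ its $a$-ambiguous refinements are identifiable with membership queries. The number of equivalence queries is $O(\|Q\|^{a(w+1)})$.*
2. *Assume LG. If $P$ has infinite width, then its unambiguous refinements are not predictable, even with membership queries.*
3. *Assume LG. If $P$ has infinitely many derivations, then its unambiguous refinements are not predictable without membership queries. Moreover, the class of all its refinements is not predictable even with them.*
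4. *If $P$ has finitely many derivations, then the class of all its refinements is identifiable without membership queries.*

Parts 1 and 2 form the dichotomy. Parts 3 and 4 show that the queries and the bound on ambiguity can be dropped only for sources with finitely many derivations.

## 4 The Structure of Unambiguous Sources

From now on $P$ is unambiguous. We encode a derivation $T$ by a structure $E(T)$ on its cells, with the following relations.

- For each $C\in P$, the relation $R_C$ has one tuple for each step labelled $C$. The tuple lists the cells of the places of that step.
- For each symbol $f$, the relation $F_f$ contains $(c,c_1,\dots,c_r)$ when $c$ has symbol $f$ and arguments $c_1,\dots,c_r$.
- The unary relation $\mathrm{Root}$ contains the root cell.

The graph of $E(T)$ is $G(T)$. Call two term places *linked* if, for some $i$, they are the $i$-th arguments of non-variable places in one cell.

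**Lemma 6.** *Any two term places in the same cell are joined by a chain of links. The structures $E(T)$ are, up to isomorphism, the finite models of an MSO sentence.*

By (F2), one piece of an explanation can therefore be exchanged for another of the same type. If the piece is invisible, the exchange gives a second explanation of some example. Unambiguity thus has the following consequence, whatever the width of $P$.

**Lemma 7.** *For every $k$ there is $b(k)$ with the following property. Let $S$ be a set of at most $k$ cells of a derivation. Let $U$ be a set of invisible cells, disjoint from $S$, whose neighbours all lie in $U\cup S$. Then $|U|\le b(k)$.*

For finite width, this makes explanations short and easy to find. No assumption on the termination of $P$ is needed.

**Lemma 8.** *Let $P$ have finite width $w$. There is a polynomial-time algorithm that decides whether $A\in L(P)$. If so, it returns a $(w+1)$-expression of size $O(|A|)$ for $E(T)$, where $T$ derives $A$.*

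For infinite width, Lemma 7 forces large grids to be connected to the example. Call a cell *exposed* if it is an argument of a visible cell other than the root cell.

**Definition 9.** A *$K$-wiring* of $T$ is a sequence $W_1,\dots,W_K$ of connected sets in $G(T)$ such that each set contains an exposed cell and each cell lies in at most three sets. It is *complete* if every two sets intersect.

**Lemma 10.** *If $P$ has infinitely many derivations, then for every $K$ one of them has a $K$-wiring. If $P$ has infinite width, the wiring can be chosen complete.*

## 5 ALPS Algorithm

The algorithm uses the source to turn each example into a structure.

**Definition 11.** A *marked explanation* is a structure $E(T)$ with additional unary relations $\mathrm{Mark}_g$, for $g\in\Sigma\cup\{q,*\}$. Each free cell has just the mark $*$. Each visible non-free cell has exactly one mark, a $\phi$-preimage of its symbol. Other cells are unmarked.

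An example $A$ of the target *fits* if $\phi(A)$ has a derivation $T$, and argument paths leading to the same cell of $T$ lead to equal subterms of $A$. The symbols of $A$ then give a marked explanation $E(A)$.

**Lemma 12.** *If $A$ does not fit, then $A\notin L(Q)$. If it fits, its number of derivations in $Q$ is the number of colourings that agree with the marks of $E(A)$ on non-free cells. From any marked explanation $E$ one can compute in polynomial time an example $A$, with shared subterms, such that $E(A)=E$.*

For the rest of this section, let $P$ have finite width $w$, put $k=w+1$, and let $Q$ be $a$-ambiguous. By Lemma 8, we can test in polynomial time whether $A$ fits. If it does, we obtain a $k$-expression $t(A)$ for $E(A)$ by attaching the marks at the leaves. Its size is $O(|A|)$.

Define $f(t)=1$ if the value of the $k$-expression $t$ is $E(A)$ for some $A\in L(Q)$, and $f(t)=0$ otherwise. Whether the value is a marked explanation can be tested in polynomial time. By Lemma 12, evaluating $f$ then takes at most one membership query.

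A *context* $\kappa$ is a $k$-expression with one hole $\Box$. The next lemma combines (F2) with the connection-matrix bound of [9].

**Lemma 13.** *The matrix $(f(\kappa[t]))_{t,\kappa}$ has rank $O(\|Q\|^{ak})$ over $\mathbb F_2$.*

We can now use the method for learning multiplicity tree automata [5, 12, 17]. The algorithm keeps a set $\mathcal R$ of expressions and a set $\mathcal K$ of contexts. Write $v(t)=(f(\kappa[t]))_{\kappa\in\mathcal K}$. The *column* of a context $\kappa$ is $(f(\kappa[t]))_{t\in\mathcal R}$.

**Algorithm 1.** Start with $\mathcal R=\emptyset$ and $\mathcal K=\{\Box\}$, and repeat the following.

1. Consider the contexts $\kappa[\Box\oplus u]$, $\kappa[u\oplus\Box]$ and $\kappa[\mathrm{fg}_i(\Box)]$, with $\kappa\in\mathcal K$ and $u\in\mathcal R$. While one of them has a column outside the span of the columns of $\mathcal K$, add it to $\mathcal K$.
2. Choose $t_1,\dots,t_r\in\mathcal R$ whose vectors form a basis of the span of $v(\mathcal R)$. Choose a bilinear map $\mu$ and linear maps $\mu_i$ on $\mathbb F_2^{\mathcal K}$ such that
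$$\mu(v(t_j),v(t_l))=v(t_j\oplus t_l),\qquad \mu_i(v(t_j))=v(\mathrm{fg}_i(t_j)).$$
3. Define $\hat v(t)$ by interpreting each constant $u$ as $v(u)$, $\oplus$ as $\mu$, and $\mathrm{fg}_i$ as $\mu_i$. Submit the hypothesis "$A$ fits and the $\Box$-coordinate of $\hat v(t(A))$ is 1".
4. On "yes", stop. On a counterexample $A$, add all subexpressions of $t(A)$ to $\mathcal R$.

**Theorem 14.** *Algorithm 1 identifies $L(Q)$ in polynomial time with $O(\|Q\|^{ak})$ equivalence queries.*

## 6 Lower Bounds

The width of an arbitrary source may grow extremely slowly with the size of its examples. We therefore fix one derivation and let the vocabulary of the target grow. Each set in a wiring will carry one variable of a constraint system, as in the embeddings of [11, 18].

A second difficulty is that a wiring may run entirely through visible cells, so the values it carries cannot be kept secret. We use it only for public information. Secret information travels in the predicate symbols.

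A *box* in $D^K$ is a product $\omega=\omega_1\times\dots\times\omega_K$ of subsets of $D$. A *constraint on $i,j$* is a condition on $(x_i,x_j)$, where $i=j$ is allowed.

**Lemma 15.** *There is a constant $\gamma$, depending only on $P$, for which the following holds. Let $T$ have a $K$-wiring, and let $D$ be a nonempty finite set. These data determine $\Sigma$, $\phi|_\Sigma$, and distinct markings $E_x$ of $E(T)$ for $x\in D^K$.*

*Let $\Gamma$ be any set of constraints on pairs $i,j$ with $W_i\cap W_j\ne\emptyset$, and let $\Omega$ be any set of boxes. Then there is a refinement $Q$, with function symbols $\Sigma$, such that*

1. *$A\in L(Q)$ iff $A$ fits and $E(A)=E_x$ for some $x\in\bigcup\Omega$ that satisfies $\Gamma$;*
2. *$\|Q\|\le c_T(|\Omega|+1)|D|^\gamma$, where $c_T$ depends only on $T$;*
3. *$Q$ is unambiguous if the boxes are pairwise disjoint.*

It is essential that $\gamma$ does not depend on $K$. The constraints come from the construction of Goldreich, Goldwasser and Micali [10], applied to constant depth with a local generator, as in [15].

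**Lemma 16.** *Assume LG, and fix $\ell\ge1$. There are constants $K$ and $c$ such that for every $N$, with $D=[N]^2$, there are*

- *a set $\Gamma$ of constraints on $D^K$ with exactly $N^{\ell+1}$ solutions, and*
- *for each $y\in\{0,1\}^N$, a set $\Omega_y$ of at most $c$ pairwise disjoint boxes,*

*with the following property. Let $\tau_y$ be the string, indexed by the solutions $x$ of $\Gamma$, that records whether $x\in\bigcup\Omega_y$. For uniform $y$, the string $\tau_y$ is pseudorandom.*

Together, these lemmas put $N^{\ell+1}$ pseudorandom bits into a target whose size is a polynomial in $N$ of degree independent of $\ell$. Choosing $\ell$ large defeats any given polynomial-time learner.

## 7 Concluding Remarks

For unambiguous sources and targets, and under Assumption LG, a source makes the synthesis of its refinements tractable exactly when its explanation graphs have bounded treewidth. This supports the view of [21] that analogy should be based on explanations. The relation defined by a source does not determine its usefulness, as the two reversal programs show.

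The result has several limits. Refinements use the renaming abstractions of [21], but not the deletion of arguments, the instantiation of clauses or additional body atoms. Some restriction is necessary: by Theorem 5(3), the class of all similar programs is already hard for *natural-number*. The hypotheses of Algorithm 1 consist of a parser for the source and matrices, so they are not themselves refinements. The lower bounds hold for every representation.

Finally, the correspondence between function symbols is given. It is forced by arities for sources such as *natural-number* and *plus*. We leave open whether it can be discovered efficiently for every source of finite width, and how ambiguous sources are classified.

## A Appendix

**Proof of Lemma 3.** Let $T'$ be a skeleton of $Q$ and put $T=\phi(T')$. Write $\sim'$ and $\sim$ for their equivalence relations on the common set of places. Equal symbols have equal images, so $\sim$ satisfies the closure rules for $T'$. Hence ${\sim'}\subseteq{\sim}$.

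Suppose that each class of $\sim'$ contains at most one symbol of $Q$. Then $\sim'$ satisfies the closure rules for $T$, and the two relations coincide. This supposition holds if $T'$ is a derivation. It also holds if $T'$ is a coloured derivation of $P$, since ${\sim'}\subseteq{\sim}$. In both cases the cells and their argument relations coincide, which gives both directions. □

**Proof of Lemma 6.** Consider the equivalence relation generated by the links and the body–head pairs. It is contained in $\sim$ and satisfies both closure rules, so it equals $\sim$. This proves the first claim.

In an arbitrary structure, call the tuples of the relations $R_C$ steps. Say that a place of a step *holds* the corresponding entry of the tuple. Define links with "holding the same element" in place of "lying in one cell". Consider these conditions.

- **(a)** Every element is held by some place, and none by both an atom place and a term place. An element held by an atom place is held by exactly one head. There is exactly one element in $\mathrm{Root}$; it is held by a head with predicate $p$ and by no body atom. Every other element held by a head is held by exactly one body atom. Every step is reachable from the root step by passing from a body atom to the head holding the same element.
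- **(b)** $F_f$ consists of the tuples held by the places with symbol $f$ and their arguments. Each element is the first entry of at most one tuple, in at most one $F_f$. The resulting argument relation is acyclic.
- **(c)** Term places holding the same element are joined by a chain of links.

Every $E(T)$ satisfies them. Conversely, (a) makes the steps a skeleton $T$. Let $\approx$ be the relation of holding the same element. By (a) and (b) it satisfies the closure rules, so ${\sim}\subseteq{\approx}$. By (a), the two relations agree on atom places.

For an element $c$ held by term places, use induction along the acyclic argument relation, treating parents first. Linked places hold the same element, by (b). Two linked places holding $c$ are corresponding arguments of places holding a parent of $c$. Those places have the same symbol and are $\sim$-related by induction, so their arguments are too. By (c), all places holding $c$ are $\sim$-related.

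Thus ${\sim}={\approx}$. By (b), $T$ is a derivation and the structure is $E(T)$.

Conditions (a) and (b) are expressible in MSO. Given (a), a step is determined by the element its head holds. A set of places can therefore be coded by a bounded number of sets of elements, and (c) is expressible as well. □

**Proof of Lemma 7.** Apply (F2) to the sentence of Lemma 6. Choose a smallest $k$-structure of each type, and let $b(k)$ be the largest of their sizes.

Let $T$ be the derivation, and name the cells of $S$. Let $E_1$ and $E_2$ be the substructures of $E(T)$ induced on $U\cup S$ and on the complement of $U$. Every tuple meeting $U$ lies within $U\cup S$, so $E(T)=E_1\oplus E_2$.

If $|U|>b(k)$, there is a smaller $E_1'$ of the same type as $E_1$. Then $E_1'\oplus E_2=E(T')$ for a derivation $T'$. It has fewer cells than $T$, so $T'\neq T$.

The structure $E_2$ contains the root cell and the $F$-tuple of every visible non-free cell of $T$. Hence every visible cell of $T$ is visible in $T'$, and the non-free ones keep their symbols and arguments. By restricting $\eta$, we see that every example derived by $T'$ is derived by $T$. Such an example exists: fill the free cells of $T'$ with a special constant. This contradicts unambiguity. □

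**Proof of Lemma 8.** Put $k=w+1$, and let $T$ derive $A$. We first bound the size of $T$.

There are at most $|A|$ visible cells. In a rooted binary tree decomposition of $G(T)$ with bags of size at most $k$, select one node containing each visible cell. Close the selection under lowest common ancestors. At most $2|A|$ nodes are now selected. Removing them leaves $O(|A|)$ subtrees, each adjacent to at most two selected nodes.

The cells occurring only in one such subtree are invisible, and their other neighbours lie in at most two selected bags. By Lemma 7 there are at most $b(2k)$ of them. Thus $E(T)$ has $O(|A|)$ cells, and hence $O(|A|)$ tuples. By (F1) it has a $k$-expression of size $O(|A|)$.

Now build a nondeterministic bottom-up tree automaton on $k$-expressions. A state consists of a type for the sentence of Lemma 6 and a map $\eta$. The map assigns to each name in use the atom $A$, a subterm of $A$, or $\bot$. The transitions compute types and impose the following rules.

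- At $\mathrm{Root}(i)$, require $\eta(i)=A$.
- At $F_f(i,i_1,\dots,i_r)$, require $\eta(i)=\bot$ or $\eta(i)=f(\eta(i_1),\dots,\eta(i_r))$.
- At $\oplus$, require agreement on common names and take the union of the maps.
- At $\mathrm{fg}_i$, restrict the map.

A state is accepting if its type satisfies the sentence. The automaton accepts exactly the expressions denoting $E(T)$ for a derivation $T$ of $A$, and it has $O(|A|^k)$ states. Dynamic programming on the states decides emptiness and finds a smallest accepted expression. By the bound above this has size $O(|A|)$, and the computation takes polynomial time. □

**Proof of Lemma 10.** Let $h$ be one plus the arity of $p$. At most $h$ visible cells are not exposed.

Apply Lemma 7 with $S$ the set of visible cells. It shows that a bound on the number of visible cells bounds the number of all cells, and hence the number of derivations. So if there are infinitely many derivations, one has at least $K$ exposed cells. Their singletons form a wiring.

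Suppose that the width is infinite, and take $L>K+h+b(K+h)$. By (F3), some $G(T)$ has an $L\times L$ grid minor. Let $H_i$ and $V_i$ be the unions of the branch sets in its $i$-th row and $i$-th column. For each $i$, add a new vertex $r_i$ adjacent to all of $H_i$.

We claim that there are $K$ disjoint paths from the exposed cells to $\{r_1,\dots,r_L\}$. Otherwise Menger's theorem gives a separator $S_0$ with fewer than $K$ vertices. Let $S$ consist of the cells in $S_0$ and the visible cells that are not exposed. Since $|S_0\cup S|<K+h<L$, some $H_i\cup\{r_i\}$ avoids $S_0\cup S$.

Let $U$ be the component of $G(T)-S$ containing this $H_i$. It contains no exposed cell, because $S_0$ is a separator. Hence it contains no visible cell. But $|U|\ge L>b(K+h)$, contradicting Lemma 7.

We may assume that each of the $K$ paths contains just one new vertex, at its end. For the path ending at $r_i$, take its cells together with $H_i\cup V_i$. These $K$ sets are connected and contain exposed cells. They intersect pairwise, since every row meets every column. A cell lies in at most one row, one column and one path, so it lies in at most three sets. □

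**Proof of Lemma 12.** Suppose that a derivation of $Q$ derives $A$ through a map $\eta$. By Lemma 3 it is a colouring of a derivation $T$ of $P$. Then $T$ derives $\phi(A)$ through $\phi\circ\eta$, and it is the only derivation of $\phi(A)$. Every argument path to a cell $c$ leads in $A$ to $\eta(c)$. So $A$ fits and the colouring agrees with its marks.

Conversely, if $A$ fits, every colouring that agrees with the marks derives $A$. Take for $\eta(c)$ the subterm of $A$ reached by any path to $c$.

Given a marked explanation $E$ on $E(T)$, read off its marks from the root cell and put a special constant at each visible free cell. The visible cells then form a shared representation of an example $A$. Since $T$ derives $\phi(A)$ and $P$ is unambiguous, $E(A)=E$. □

**Proof of Lemma 13.** If $t$ denotes a marked explanation, let $z(t)$ count the colourings that agree with its marks. Otherwise put $z(t)=0$. By Lemma 12, $z(t)\in\{0,\dots,a\}$, and $f(t)=1$ exactly when $z(t)>0$.

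Define a structure $B$ whose elements are $*$ and the symbols of $Q$. A tuple belongs to $R_C^B$ if its entries at the non-variable places are the symbols of a clause $C'\in Q$ with $\phi(C')=C$. Put $\mathrm{Mark}_g^B=\{g\}$, and let the other relations contain all tuples. The homomorphisms from a marked explanation to $B$ are exactly the colourings counted by $z$, extended by $*$ on free cells.

Let $\bar t$ be obtained from $t$ by replacing each mark $g$ by $\phi(g)$, with $\phi(*)=*$. Its signature depends only on $P$. By Lemma 6 there is an MSO sentence $\psi$ saying that the underlying structure is some $E(T)$ and that the marks are exactly these: $*$ on each free cell, and its own symbol on each visible non-free cell. Then

$$z(t)=[\,\bar t\models\psi\,]\cdot\hom(t,B).$$

Indeed, if $\psi$ holds but $t$ is not a marked explanation, then some cell has two different marks and there is no homomorphism.

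Define a rational vector $x(t)$ indexed by pairs $(\sigma,\beta)$, where $\sigma$ is a type for $\psi$ and $\beta$ maps its names to $B$. The entry is zero unless $\bar t$ has type $\sigma$. In that case it counts the homomorphisms to $B$ that extend $\beta$. The dimension is $r=O(\|Q\|^k)$.

For fixed images of the named elements, homomorphism counts multiply under $\oplus$. Under $\mathrm{fg}_i$ they are summed over the image of $i$. Together with (F2), this makes $x(t\oplus u)$ bilinear in $x(t)$ and $x(u)$, and $x(\mathrm{fg}_i(t))$ linear in $x(t)$. Also $z(t)$ is linear in $x(t)$. Thus, for each $\kappa$, the number $z(\kappa[t])$ is linear in $x(t)$, and the matrix of these numbers has rational rank at most $r$.

By interpolation, $f$ is a polynomial in $z$ of degree at most $a$ with no constant term. The entrywise $j$-th power of a matrix of rank $r$ has rank at most $r^j$. So the matrix of $f$ has rational rank at most $ar^a$. Reducing an integer matrix modulo 2 cannot raise its rank. □

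**Proof of Theorem 14.** After step 1, let $t,u\in\mathcal R$, and write

$$v(t)=\sum_j\alpha_jv(t_j),\qquad v(u)=\sum_l\beta_lv(t_l).$$

These relations between rows hold in every column spanned by the columns of $\mathcal K$. Using first the columns $\kappa[\Box\oplus u]$ and then the columns $\kappa[t_j\oplus\Box]$, we get

$$v(t\oplus u)=\sum_j\alpha_jv(t_j\oplus u)=\sum_{j,l}\alpha_j\beta_l\,v(t_j\oplus t_l)=\mu(v(t),v(u)).$$

Likewise $v(\mathrm{fg}_i(t))=\mu_i(v(t))$. Since $\mathcal R$ is closed under subexpressions, induction gives $\hat v=v$ on $\mathcal R$.

Both the target and the hypothesis reject examples that do not fit. So a counterexample $A$ fits, and the $\Box$-coordinate of $\hat v(t(A))$ differs from $f(t(A))$.

Suppose that step 4 and the following step 1 leave the rank of the $\mathcal R\times\mathcal K$ matrix unchanged. Then no context was added, and the old vectors $v(t_j)$ still form a basis. The argument above applies to the old maps and the enlarged $\mathcal R$. It gives $\hat v(t(A))=v(t(A))$, a contradiction.

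Thus every counterexample raises the rank, as does every added context. Let $\rho$ be the bound of Lemma 13. There are at most $\rho$ counterexamples and at most $\rho$ added contexts. If the counterexamples so far have size at most $n$, then $|\mathcal R|=O(\rho n)$, the expressions in $\mathcal R$ have size $O(n)$, and the contexts have size $O(\rho n)$. All queries, the linear algebra and the evaluation of hypotheses therefore take polynomial time. □

**Proof of Lemma 15.** For a cell $c$, put $I(c)=\{i:c\in W_i\}$. If $c$ is non-free with arguments $c_1,\dots,c_r$, put

$$J(c)=I(c)\cup I(c_1)\cup\dots\cup I(c_r).$$

For a step $s$, let $I(s)$ be the union of $I(c)$ over the cells meeting $s$. If $c$ has a non-variable place in $s$, then $J(c)\subseteq I(s)$. Let $\gamma$ be three times the largest number of places in a clause of $P$, so that $|I(s)|\le\gamma$.

*Symbols.* For every non-free term cell $c$ and every $\xi\in D^{J(c)}$, introduce a function symbol $\langle c,\xi\rangle$. For every atom cell $c$ other than the root cell, every $\xi\in D^{J(c)}$ and every $\omega\in\Omega$, introduce a predicate $\langle c,\xi,\omega\rangle$. The root cell receives $q$. Let $\phi$ send each new symbol to the symbol of its cell.

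In $E_x$, give each visible non-free term cell $c$ the mark $\langle c,x|_{J(c)}\rangle$. Every $W_i$ contains an exposed cell, so every $x_i$ appears in a mark. Thus $x$ can be read from $E_x$.

*Clauses.* Take a step $s$, a box $\omega\in\Omega$, and an assignment $\xi\in\prod_{i\in I(s)}\omega_i$ that satisfies all constraints whose indices lie in $I(s)$. In the clause of $s$, write at each non-variable place the symbol determined by its cell, $\xi$ and $\omega$. Let $Q$ consist of all these clauses. It is a refinement and satisfies the size bound.

*Derivations.* Every pair $(x,\omega)$, with $x\in\omega\in\Omega$ and $x$ satisfying $\Gamma$, gives a colouring of $T$ that agrees with $E_x$. We show that every derivation $T'$ of $Q$ arises in this way.

Only clauses made for the root step have head predicate $q$. Every other predicate names an atom cell, and hence the step whose head lies in that cell. By induction from the root, $T'$ is a colouring of $T$ in which each step $s$ carries a clause made for $s$. Choose a pair $(\xi^s,\omega^s)$ producing that clause. Adjacent steps share a predicate, so all $\omega^s$ equal one box $\omega$.

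We claim that if $s$ and $s'$ both meet a cell $c$, then $\xi^s$ and $\xi^{s'}$ agree on $I(c)$. For an atom cell, either $s=s'$ or this is recorded in the shared predicate. For a term cell, Lemma 6 reduces the claim to two linked places. These are arguments of non-variable places in one cell $c_0$. If $c_0$ is the root cell, then $s=s'$. Otherwise the two non-variable places have the same colour by Lemma 3, and this colour records the values on $J(c_0)\supseteq I(c)$.

Since $W_i$ is connected and adjacent cells meet a common step, all steps with $i\in I(s)$ give $i$ the same value $x_i\in\omega_i$. A constraint on $i,j$ is checked at any step meeting a cell of $W_i\cap W_j$. Hence $x$ satisfies $\Gamma$, and $T'$ is the colouring given by $(x,\omega)$.

Lemma 12 now gives assertion 1. A derived example determines $x$. If the boxes are disjoint, $x$ determines $\omega$, which gives assertion 3. □

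**Proof of Lemma 16.** Compose the generators of Assumption LG a constant number of times and discard surplus outputs. This gives a generator $G:\{0,1\}^N\to\{0,1\}^{N^2}$ in which each output depends on at most $d$ inputs, for a constant $d$. Split its output into $N$ blocks $G_\alpha(y)$ of length $N$, and write

$$G_\alpha(y)_j=g_{\alpha,j}\bigl(y_{\nu_1(\alpha,j)},\dots,y_{\nu_d(\alpha,j)}\bigr).$$

For $u=(\alpha_1,\dots,\alpha_\ell,j)\in[N]^{\ell+1}$, put

$$\Phi_y(u)=G_{\alpha_\ell}(\cdots G_{\alpha_1}(y)\cdots)_j .$$

The whole table of $\Phi_y$ is computed by a tree of polynomially many applications of $G$. Replace their outputs by independent uniform strings, one at a time and starting from the root. Each replacement concerns an application whose input is by then uniform and used nowhere else. It therefore changes the acceptance probability of a polynomial-size circuit negligibly. Hence the table is pseudorandom.

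Index the $K$ coordinates by the words $\pi$ over $[d]$ of length at most $\ell$. Let $\Gamma$ require the following.

- The pairs $x_\pi$ and $x_{\pi'}$ have equal first entries when $|\pi|=|\pi'|$.
- The first entry of $x_\pi$ is 1 when $|\pi|=\ell$.
- The second entry of $x_{\pi i}$ is $\nu_i(x_\pi)$ when $|\pi|<\ell$.

The solutions are in bijection with the tuples $u$. The first entry at length $r<\ell$ is $\alpha_{\ell-r}$, the second entry at the empty word is $j$, and everything else is then forced.

With any $x\in D^K$ associate a Boolean formula on the complete $d$-ary tree of depth $\ell$. If $x_\pi=(\alpha,j)$, node $\pi$ carries the gate $g_{\alpha,j}$ when $|\pi|<\ell$, and the constant $y_j$ when $|\pi|=\ell$. For the solution corresponding to $u$, induction from the leaves shows that the formula has value $\Phi_y(u)$.

The number of possible formulas depends only on $d$ and $\ell$. For fixed $y$, the label of node $\pi$ depends only on $x_\pi$, so the tuples $x$ giving one formula form a box. Let $\Omega_y$ consist of the nonempty boxes of the formulas with value 1. They are pairwise disjoint, and $\tau_y$ is the table of $\Phi_y$. □

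**Proof of Theorem 5.** Part 1 is Theorem 14.

*Part 4.* There are only polynomially many marked explanations in terms of $|\Sigma|$. By Lemma 12, membership of a fitting example depends only on $E(A)$. Submit the set of fitting examples whose marked explanation has already occurred in a counterexample. By induction this set is contained in $L(Q)$, so each counterexample is positive and supplies a new marked explanation.

*Parts 2 and 3.* Suppose that a predictor exists for one of the three classes in question. Give it the bounds $m=N^{2\gamma+5}$ and $n=N$. For large $N$ it runs in time at most $N^e$, where the integer $e\geq 1$ depends only on the predictor and on $P$.

Apply Lemma 16 with $\ell=e$. By Lemma 10, fix a derivation $T$ with a $K$-wiring, complete in the case of part 2. Neither $K$ nor $T$ depends on $N$. Apply Lemma 15 as follows.

| Class | Constraints | Boxes |
|---|---|---|
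| (i) unambiguous, with membership queries | $\Gamma$ | $\Omega_y$ |
| (ii) unambiguous, without membership queries | none | $\Omega_y$ |
| (iii) all refinements, with membership queries | none | $\Omega_y\cup\Omega'$ |

Here $\Omega'$ covers exactly the tuples that violate $\Gamma$. It has one box for each pair of indices and each forbidden assignment to them, so $|\Omega'|\le K^2N^4$.

In each case the target $Q_y$ belongs to the class, and $\|Q_y\|\le m$ for large $N$. The data $\Sigma$ and $\phi|_\Sigma$ do not depend on $y$. Let $A_x$ be the example obtained from $E_x$ in Lemma 12. Its size depends only on $T$, so it is at most $n$ for large $N$. For every solution $x$ of $\Gamma$,

$$A_x\in L(Q_y)\iff\tau_y(x)=1 .$$

In cases (i) and (iii), a membership query $A$ can be answered from at most one bit of $\tau_y$. First check whether $A$ fits with $E(A)=E_x$ for some $x$. This takes polynomial time, since $T$ is fixed. If it does not, answer no. If $x$ violates $\Gamma$, answer no in case (i) and yes in case (iii). Otherwise answer $\tau_y(x)$.

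We now build a distinguisher, for $N$ a power of two. Given a string $\tau$ of length $N^{e+1}$, it runs the predictor for $N^e$ steps. It supplies examples $(A_x,\tau(x))$ for uniformly chosen solutions $x$, and answers membership queries as above, using $\tau$. It then evaluates the hypothesis on $A_x$ for every solution $x$. It accepts if the results agree with $\tau$ in at least three quarters of the positions. This is a randomized circuit of size polynomial in $N$.

If $\tau=\tau_y$, the simulation is exact, and the circuit accepts with probability at least $2/3$.

Let $\tau$ be uniform, and fix all random choices of the circuit. The simulation reads at most $N^e$ bits of $\tau$, so it can produce at most $2^{N^e}$ different hypotheses. By Hoeffding's inequality, a fixed hypothesis agrees with $\tau$ in three quarters of the positions with probability at most $\exp(-N^{e+1}/8)$. The acceptance probability is therefore at most

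$$2^{N^e}\exp(-N^{e+1}/8),$$

which tends to zero. This contradicts Lemma 16. □
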